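# The exact trade-off between accuracy and chattering amplitude for rate-limited adaptive sliding mode gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far chattering can be reduced in adaptive sliding mode control when the gain has a bounded rate and the uncertainty bound $\mu$ is unknown. The sliding variable is scalar with relative degree one and known input gain, the uncertainty is bounded and measurable, and the feedback is a fixed linear term plus a relay with adaptive gain. For each prescribed nondecreasing bound on the ultimate relay amplitude at the sliding surface, we prove a lower bound on the ultimate error of every causal adaptation law. Whenever this lower bound is everywhere finite, one memoryless update rule attains it for all $\mu$ simultaneously. In particular, if the amplitude must be bounded independently of $\mu$, no adaptation law improves on a constant gain. The amplitude of the law of Liao, Pan, Borrelli and Hedrick can be lowered from order $\mu$ to order $\ln\mu$, or from about $2\mu$ to $(\sqrt3-1)\mu$ without the linear term. The worst-case error does not increase, but an offset under constant uncertainties is then unavoidable. Without the linear term and with a saturated measurement, the factor $2$ cannot be lowered unless the error grows faster than quadratically.

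## I. INTRODUCTION

A sliding mode controller rejects a matched uncertainty by switching with a gain that dominates it [1]. The same gain sets the size of the control jumps, and hence the severity of chattering. When no bound on the uncertainty is available, the gain has to be found online.

Several ways of doing so are known. The law of Huang, Kuo and Chang [2] only increases the gain, so a past disturbance raises the chattering permanently. Cong, Chen and Liu [3] remove the part of the overestimation that is caused by the initial error. Utkin and Poznyak [4] lower the gain by means of the equivalent control, but use prior bounds. Plestan et al. [5] avoid such bounds by raising the gain outside a boundary layer and lowering it inside. Liao, Pan, Borrelli and Hedrick [6] give this mechanism a continuous and uniformly bounded adaptation rate, which can be matched to an actuator.

Barrier functions [7] and class $\mathcal K_\infty$ gains [8] allow the gain to vanish on the sliding surface, but they impose no limit on its rate. Rate limits on the whole input are treated by Baiomy and Kikuuwe [9] for a particular controller. The closest impossibility result we know is that of Ovalle et al. [10]: under sampling, no controller keeps a predefined accuracy against all bounded uncertainties. None of these works determines which combinations of error and switching amplitude are possible.

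The objective of this paper is to answer that question for the controller structure and the rate limit of [6]. The answer is an explicit necessary and sufficient condition, which also measures the cost of not knowing the uncertainty bound $\mu$. For example, without linear feedback and with rate limit $r$, an amplitude $j\mu$ with $0<j<\sqrt2-1$ forces the error
$$\Big(1+\frac1{j(2+j)}\Big)\frac{\mu^2}{2r}.$$
A designer who knows $\mu$ can have zero amplitude with error $3\mu^2/(2r)$.

Section II formulates the problem. Section III proves the lower bounds and constructs the matching laws. Section IV evaluates the trade-off, Section V gives numerical values, and Section VI compares the results with existing laws.

## II. PRELIMINARIES

### A. Problem Statement

As in [6], let $\dot s=h+gu+\Delta f$, where $h$ and $g\ne0$ are known, and apply
$$u=-g^{-1}\,[\,h+ks+K\operatorname{sgn}(s)\,].$$
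Writing $d(t)$ for the value of $\Delta f$ along the motion gives
$$\dot s\in d-ks-K\operatorname{Sgn}(s),\qquad K\ge0,\qquad|\dot K|\le r. \tag{1}$$
The constants $k\ge0$ and $r>0$ are fixed, and $\operatorname{Sgn}(0)=[-1,1]$. A *trajectory* is a triple $(d,s,K)$ satisfying (1) almost everywhere on $[0,\infty)$, with $d$ bounded and measurable and $s,K$ locally absolutely continuous. Differential relations below are understood almost everywhere.

An *adaptation law* is a nonempty set of trajectories. Their restrictions to intervals $[0,T]$ are its *histories*. We require two properties.

- **Causality.** Every history can be continued within the law under every bounded future uncertainty.
- **Completeness.** A trajectory belongs to the law if all its restrictions are histories.

This covers every causal map from $d$ to $K$, so a law may use memory, a clock, or the exact equivalent control. It also covers the set of all solutions of a forward complete differential inclusion.

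Let $E,J:[0,\infty)\to[0,\infty]$ be nondecreasing, with $J(0)<\infty$. A law *guarantees* $(E,J)$ if, for every $\mu\ge0$, each of its trajectories with $|d(t)|\le\mu$ for all large $t$ satisfies
$$\limsup_{t\to\infty}|s(t)|\le E(\mu),\qquad\limsup_{t\to\infty}K(t)\mathbf 1_{\{s(t)=0\}}\le J(\mu). \tag{2}$$

We call $J$ the *chattering amplitude*. The relay jumps by $2K$ when $s$ changes sign, and it switches between $\pm K$ during sliding.

Definition (2) asks the law to recover from past disturbances. This is automatic for a time-invariant law whose ultimate bounds hold from every initial state. Prior knowledge that $\mu\le\bar\mu$ is expressed by setting $J(\mu)=\infty$ for $\mu>\bar\mu$.

### B. The Rate-Limited Law Revisited

In our notation, the law of [6] is
$$\dot K=r\Psi(s),\qquad\Psi(s)=1-\frac{2\phi^2}{(|s|+\phi)^2}, \tag{3}$$
where $\dot K$ is replaced by its positive part at $K=0$. The quantities $K$ and $r$ are called $\hat\mu$ and $1/\rho$ there. The function $\Psi$ changes sign at $|s|=\eta=(\sqrt2-1)\phi$ and tends to $1$ at infinity. The design in [6] has $k>0$, while its overshoot estimate is computed at $k=0$. We treat both cases.

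### C. Two Lemmas

Put $v=K+k|s|$ and $z_+=\max(z,0)$, and define
$$B(z)=\int_0^{z_+}\frac{\zeta\,d\zeta}{r+k\zeta}.$$
For $z\ge0$,
$$B(z)=\frac{z^2}{2r}\quad(k=0),\qquad B(z)=\frac zk-\frac r{k^2}\ln\Big(1+\frac{kz}r\Big)\quad(k>0). \tag{4}$$
This is the classical braking distance of time-optimal control [11]. It is $C^1$ and convex. On $[0,\infty)$ it is strictly increasing and satisfies $B(y+z)\ge B(y)+B(z)$.

**Lemma II.1:** Every trajectory has the following properties, as well as their mirror images.

(a) If $s(t_0)\ge0$ and $d=\mu\ge0$ after $t_0$, then
$$\sup_{t\ge t_0}s(t)\ge s(t_0)+B(\mu-v(t_0)).$$

(b) If $s(t_0)>0$ and $d=-M<0$ after $t_0$, then $s$ first vanishes at a time $t_1\le t_0+s(t_0)/M$, and
$$s(t_0)\ge B(v(t_0)+M)-B(K(t_1)+M).$$

*Proof:* (a) The variable $s$ stays nonnegative. Put $z=\mu-v$, and assume $z(t_0)>0$, since otherwise there is nothing to prove. While $z>0$ we have $\dot s\ge z>0$, so $s>0$ after $t_0$. Thus $\dot s=z$ and $\dot z\ge-r-kz$, and $s+B(z)$ is nondecreasing. Either $z$ comes arbitrarily close to zero during this phase, or $s\to\infty$. Both cases give the claim.

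(b) Put $z=v+M$. While $s>0$ we have $\dot s=-z\le-M$ and $\dot z\ge-r-kz$. Hence $B(z)-s$ is nondecreasing. $\square$

The next lemma turns ultimate bounds into bounds valid at all later times. Its argument is the locking sequence argument of Blum and Blum [12].

**Lemma II.2:** Suppose that a law guarantees $(E,J)$. Let $F\subset[0,\infty)$ be finite and let $\varepsilon>0$. There is a history, ending at some time $T$, with the following property. For each $\mu\in F$ and $t\ge T$, every continuation with $|d|\le\mu$ on $[T,t)$ satisfies
$$|s(t)|\le E(\mu)+\varepsilon,\qquad K(t)\mathbf 1_{\{s(t)=0\}}\le J(\mu)+\varepsilon. \tag{5}$$

*Proof:* Consider one level $\mu$. Every history has an extension with $|d|\le\mu$ that has the stated property for this level. Otherwise we could repeatedly wait one time unit and then continue until (5) fails, always with $|d|\le\mu$. By completeness, the result would be a trajectory of the law that violates (2).

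Apply this to the levels of $F$ in decreasing order. Each extension preserves the property for the earlier levels, because it respects their bounds on $d$. $\square$

We call such a history *$(F,\varepsilon)$-locked*.

## III. THE OPTIMAL TRADE-OFF

### A. Motivation and Design Idea

Suppose that the uncertainty has been equal to $a$ for a long time, so that $v$ is close to $a$. Two things can happen next.

The uncertainty may reverse to $-M$ and push $s$ toward zero. The gain must then fall to $J(M)$ before $s$ arrives, which requires $s$ to be far enough from zero beforehand. Alternatively, the uncertainty may rise to $\mu$, and a braking distance is added to this offset. The controller has to be ready for both events, and it does not know how large $M$ may be.

This leads to the function
$$P_J(\mu)=\max\Big\{B(\mu-J(0)),\ \sup_{(a,M)}\big[B(\mu-a)+B(a+M)-B(J(M)+M)\big]\Big\}. \tag{6}$$
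The supremum is over the pairs with
$$J(M)<a\le\min(\mu,M),$$
and it is omitted if there are none. We show that there is no further obstruction, and that the graph of $P_J$ is itself an optimal switching curve.

### B. Lower Bound and Optimal Adaptation Law

**Theorem III.1:** Every law that guarantees $(E,J)$ satisfies $E(\mu)\ge P_J(\mu)$ for all $\mu\ge0$.

Moreover, if $J(M)<a\le M$ and $\delta>0$, the law has a trajectory on which $d$ is eventually equal to $a$ and
$$\limsup_{t\to\infty}s(t)\ge B(a+M)-B(J(M)+M)-\delta. \tag{7}$$

*Proof:* Continue a $(\{0,\mu\},\varepsilon)$-locked history with $d=0$. If $s$ reaches zero, then $v=K\le J(0)+\varepsilon$ at that time. If it does not, then $\frac d{dt}|s|=-v$ forever, so $\inf v=0$. In both cases there is a time with $v\le J(0)+\varepsilon$.

From that time apply $d=\mu$ if $s\ge0$, and $d=-\mu$ otherwise. Lemma II.1(a) and (5) give
$$E(\mu)+\varepsilon\ge B(\mu-J(0)-\varepsilon).$$
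Letting $\varepsilon\to0$ yields the first term of (6).

Now fix a pair $(a,M)$ in (6), and let $\varepsilon<a-J(M)$. Continue a $(\{M,\mu\},\varepsilon)$-locked history with $d=a$. While $s<0$ we have $\dot s\ge a>0$. At any zero of $s$, (5) gives $v=K<a$, so $\dot s\ge a-v>0$ nearby. Hence $s$ is eventually positive, and then $\dot s=a-v$.

If $s$ is unbounded, then $E(\mu)=\infty$ and (7) holds. Otherwise the continuous function $a-v$ has a bounded integral. There are therefore arbitrarily late times $t_0$ with $|v(t_0)-a|\le\varepsilon$.

The continuation $d=-M$ from $t_0$ respects the level $M$, because $a\le M$. Lemma II.1(b) and (5) give
$$s(t_0)\ge B(a-\varepsilon+M)-B(J(M)+\varepsilon+M).$$
For small $\varepsilon$ this proves (7), where we may take $\mu=a$.

The continuation $d=\mu$ from the same time respects the level $\mu$, because $a\le\mu$. Lemma II.1(a) and (5) give
$$E(\mu)+\varepsilon\ge s(t_0)+B(\mu-a-\varepsilon).$$
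Combine the last two inequalities and let $\varepsilon\to0$. $\square$

**Theorem III.2:** Suppose that $k>0$ or $\sup J=\infty$. Then $P_J$ vanishes on $[0,J(0)]$ and is an increasing homeomorphism from $[J(0),\infty)$ onto $[0,\infty)$. Let $Q$ be the inverse of this homeomorphism. From every initial state with $K(0)\ge0$, the law
$$\dot K\in r\operatorname{Sgn}\big(Q(|s|)-k|s|-K\big) \tag{8}$$
guarantees $(P_J,J)$. If eventually $|d|\le\mu$, it also gives $\limsup v\le\max\{\mu,J(0)\}$.

*Proof:* Write $P=P_J$ and $x=|s|$.

*Step 1: properties of $P$.* For $\mu\le J(0)$ there are no pairs in (6), so $P(\mu)=0$. Superadditivity of $B$, applied to each term of (6), gives
$$P(\mu)\ge P(b)+B(\mu-b)\qquad(J(0)\le b\le\mu). \tag{9}$$
We also have
$$P(a)\ge B(a+M)-B(J(M)+M)\qquad(0\le a\le M,\ J(M)<\infty). \tag{10}$$
Indeed, the right side is a term of (6) if $a>J(M)$, and it is nonpositive otherwise.

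Let $\mu<\mu'$. Let $\beta$ bound $B'$ on $[0,\mu']$ and on all intervals $[0,\mu'+M]$ with $J(M)<\mu'$. For $k>0$ we take $\beta=1/k$. If $\sup J=\infty$, these values of $M$ are bounded, so a finite $\beta$ again exists. We claim that
$$P(\mu')\le P(\mu)+\beta(\mu'-\mu). \tag{11}$$
This is immediate for the first term of $P(\mu')$ and for the pairs with $a\le\mu$. For a pair with $a>\mu$, inequality (10) bounds its term by
$$B(\mu'-a)+B(a+M)-B(\mu+M)+P(\mu),$$
which gives (11) as well.

Thus $P$ is finite and locally Lipschitz. By (9) it increases strictly to infinity on $[J(0),\infty)$. For $k>0$, (11) gives $kP(a)\le a$. Hence $Q(x)\ge kx$ for every $k\ge0$, and (8) keeps $K$ nonnegative.

The closed-loop inclusion is measurable in time and upper semicontinuous in the state. It has nonempty compact convex values and linear growth. Its solutions therefore exist and extend to all times [13], and they form a law. Fix any solution, and shift time so that $|d|\le\mu$ throughout. Since $\dot x=0$ almost everywhere on $\{x=0\}$,
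$$-(\mu+v)\le\dot x\le(\mu-v)_+. \tag{12}$$

*Step 2: the error.* Consider
$$V=x+B(\mu-v).$$
With $z=(\mu-v)_+$, differentiation gives
$$\dot V=\frac{r\dot x-z\dot K}{r+kz}.$$
By (12), $\dot V\le0$ whenever $v\ge\mu$ or $\dot K=r$.

For any $\mu'\ge\mu$ we claim that
$$V>P(\mu')\ \text{ and }\ v<\mu'\quad\Longrightarrow\quad Q(x)>v,\ \text{ and hence }\dot K=r. \tag{13}$$
If $v<J(0)$, this follows from $Q\ge J(0)$. Otherwise (9) gives
$$x=V-B(\mu-v)>P(\mu')-B(\mu'-v)\ge P(v),$$
which proves (13). Taking $\mu'=\mu$ shows that $\max\{V,P(\mu)\}$ is nonincreasing.

Suppose that its limit $V_\infty$ exceeds $P(\mu)$. Choose $\mu'>\mu$ with $P(\mu')<V_\infty$. We have
$$K+kV=v+kB(\mu-v).$$
The right side is strictly increasing in $v$ and equals $v$ for $v\ge\mu$. So (13) says that $\dot K=r$ whenever $K+kV<\mu'$. As $V$ converges, it follows that $\liminf(K+kV)\ge\mu'$, and thus $\liminf v\ge\mu'$. Eventually $x=V>0$ and $\dot x\le-(\mu'-\mu)/2$, which is impossible.

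Therefore $\limsup x\le P(\mu)$, and
$$\limsup Q(x)\le\max\{\mu,J(0)\}. \tag{14}$$
Whenever $v>\max\{\mu,Q(x)\}$ we have $\dot v\le-r$. This proves the bound on $v$, and shows that $K$ is bounded.

*Step 3: the amplitude.* Assume $J(\mu)<\infty$. It suffices to consider late zeros $t_1$ of $s$ with $K(t_1)>J(0)=Q(0)$. At such a time $v>Q(x)$, and $\dot K=-r$ as long as this inequality holds. Hence there is a last time $t_0<t_1$ with $v=Q(x)$, and $t_1-t_0\le(\sup K)/r$.

On $[t_0,t_1]$ put $z=v+\mu$. By (12),
$$\frac d{dt}\big[B(z)-x\big]=-\frac{r(z+\dot x)}{r+kz}\le0.$$
With $a=Q(x(t_0))$, this gives
$$B(K(t_1)+\mu)\le B(a+\mu)-P(a). \tag{15}$$

Let $t_1\to\infty$, so that $t_0\to\infty$. If $\mu<J(0)$, then (14) gives $K(t_1)\le a\le J(0)+o(1)$. If $\mu\ge J(0)$, then $a\le\mu+o(1)$. By (10) and continuity, the right side of (15) is then at most $B(J(\mu)+\mu)+o(1)$. In both cases $K(t_1)\le J(\mu)+o(1)$. $\square$

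***Remark:*** Suppose that $J\le J_\infty<\infty$ and $\mu>J_\infty$. Taking $a=\mu$ and $M\to\infty$ in (6) gives
$$E(\mu)\ge\frac{\mu-J_\infty}k\quad(k>0),\qquad E(\mu)=\infty\quad(k=0). \tag{16}$$
This is the performance of the constant gain $K\equiv J_\infty$. Inequality (16) also covers the case excluded from Theorem III.2. Thus, **for finite-valued $E$, some law guarantees $(E,J)$ if and only if $E\ge P_J$.**

Law (8) is a static gain schedule, as in [8], followed by an ideal rate limiter, as in [9]. For a square-root schedule it resembles Levant's controller with a prescribed convergence law [14]. What is new is the choice of schedule and its optimality among all causal laws.

### C. Adaptation from a Saturated Measurement

Law (8) uses the size of large errors, whereas $\Psi$ is almost constant far from the boundary layer. We now measure the cost of discarding this information.

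Let $[s]_R$ denote $s$ clipped to $[-R,R]$, where $R>0$. A law has *range $R$* if it responds only to $[s]_R$. Precisely, suppose that $(d,s,K)$ is a history, and that $(d',s',K)$ solves (1) on the same interval with $s'(0)=s(0)$ and $[s']_R=[s]_R$. Then $(d',s',K)$ must also be a history.

**Theorem III.3:** Suppose that a law of range $R$ guarantees $(E,J)$ with $J(\mu)\le j\mu+A$, where $j\ge0$ and $A>0$. Then the following hold as $\mu\to\infty$.

(a) If $k=0$ and $j>1$, then $E(\mu)\ge c\,\mu^{j/(j-1)}$ for some $c>0$.

(b) If $k=0$ and $j=1$, then $E(\mu)\ge\exp\big((1-o(1))\mu/A\big)$.

(c) If $k=0$ and $j<1$, then $E(\mu)=\infty$ for all large $\mu$.

(d) If $k>0$ and $j=1$, then $kE(\mu)\ge\mu-(A+kR+o(1))\ln\mu$.

*Proof:* We may assume $E(0)<\infty$. Fix $\delta>0$ and set
$$\mu_0=(k+1)R+A+r+E(0)+2,\qquad m_0=\max\{\mu_0+r,\ 2r\mu_0/\delta\}.$$
Next fix $\mu$, a number $\Sigma\ge1$, and $\varepsilon\in(0,1]$ with $(j+1)\varepsilon\le\delta/2$. Let $F$ consist of $\mu$ and of the multiples $0,\varepsilon,2\varepsilon,\dots$ up to the first one beyond $kR+m_0+r\Sigma$. Take an $(F,\varepsilon)$-locked history.

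As in the proof of Theorem III.1, the continuation $d=0$ reaches a state with $K\le A+1$ and $|s|\le E(0)+1$. Then apply $d=\mu_0$ until $s\ge R$. By the choice of $\mu_0$, this takes at most one time unit. Relabel the resulting time as $0$, so that
$$R\le s(0)\le\mu_0,\qquad K(0)\le\mu_0.$$

Use the new time $\sigma=(e^{kt}-1)/k$, with $\sigma=t$ if $k=0$. Continue with a constant uncertainty large enough to keep $s\ge R$ for $\sigma\le\Sigma$, and let $K(\sigma)$ be the resulting gain. Because the law has range $R$, the same gain is a valid response to any other uncertainty, for as long as $s$ stays at or above $R$.

Let $\bar K(\sigma)=\sigma^{-1}\int_0^\sigma K$. For a constant uncertainty $d=kR+w$, integration of (1) gives
$$(1+k\sigma)(s-R)=s(0)-R+\sigma\big(w-\bar K(\sigma)\big) \tag{17}$$
while $s\ge R$. Define
$$m(\sigma)=\max\Big\{m_0,\ \sup_{0<\tau\le\sigma}\bar K(\tau)\Big\}.$$
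Since $K(\sigma)\le\mu_0+r\sigma$, we have $m(1)=m_0$ and $m(\sigma)\le m_0+r\Sigma$. The function $m$ is Lipschitz on $[1,\Sigma]$. Almost everywhere, $m'=0$ where $m>\bar K$, and $m'=(K-m)/\sigma$ where $m=\bar K$.

Consider a point $\sigma$ with $m(\sigma)=\bar K(\sigma)$, and choose $w=m(\sigma)$. By (17), $s$ stays at or above $R$ up to this point and ends at a value at most $\mu_0$. Now reverse the uncertainty to $-(kR+w)$. By Lemma II.1(b), $s$ reaches zero within an original time $\mu_0/m_0$. The gain falls by at most $\delta/2$ meanwhile.

The whole continuation of the locked history obeys $|d|\le kR+w$. Applying (5) at the next grid level gives
$$K(\sigma)\le jm(\sigma)+A',\qquad A'=A+jkR+\delta.$$
Consequently $\sigma m'\le\big((j-1)m+A'\big)_+$ on $[1,\Sigma]$. Integration yields $m(\Sigma)\le\hat m(\Sigma)$, where
$$\hat m(\Sigma)=\begin{cases}\big(m_0+A'/(j-1)\big)\Sigma^{j-1},&j>1,\\ m_0+A'\ln\Sigma,&j=1,\\ \max\{m_0,\ A'/(1-j)\},&j<1.\end{cases}$$
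The function $\hat m$ does not depend on $\mu$ or $\varepsilon$.

Finally, suppose that $\mu-kR\ge\hat m(\Sigma)$. Then $\mu\ge\mu_0$, and $d=\mu$ keeps $s\ge R$ up to $\Sigma$. By (17) and (5), after letting $\varepsilon\to0$,
$$E(\mu)\ge\frac{\Sigma}{1+k\Sigma}\big(\mu-kR-\hat m(\Sigma)\big).$$
For (a), choose $\Sigma$ with $\hat m(\Sigma)=\mu/2$. For (b), choose $\hat m(\Sigma)=\mu-1$. For (c), let $\Sigma\to\infty$. For (d), take $\Sigma=\mu$. In (b) and (d), use that $\delta$ is arbitrary. $\square$

The exponents in (a), for $j\le2$, and in (b) are attained by slowing down (3) at large gains.

**Theorem III.4:** Let $k=0$, $1\le j\le2$, $A>0$ and $R>\eta$. Put
$$\omega(K)=\exp\int_0^K\frac{(2-j)\,d\zeta}{A+(j-1)\zeta}.$$
The law $\dot K=r\Psi([s]_R)/\omega(K)$, with the positive part taken at $K=0$, has range $R$ and guarantees
$$J(\mu)=j\mu+A,\qquad E(\mu)=R+\frac1{r\Psi(R)}\int_0^\mu(\mu-\zeta)\omega(\zeta)\,d\zeta.$$
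This error is $O(\mu^{j/(j-1)})$ for $j>1$ and $O(e^{\mu/A})$ for $j=1$.

*Proof:* The rate limit holds because $\omega\ge1$. Shift time so that $|d|\le\mu$, let $x=|s|$, and set
$$G(K)=\frac1r\int_\mu^K(\zeta-\mu)\omega(\zeta)\,d\zeta,\qquad H=G(K)+\int_\eta^x\Psi([\xi]_R)\,d\xi.$$
While $x>\eta$ we have $\dot H=\Psi([x]_R)(K-\mu+\dot x)\le0$.

An excursion above $\eta$ that starts from $x=\eta$ must start with $K\le\mu$. So $H\le G(0)$ throughout the excursion. This gives $x\le R+G(0)/\Psi(R)=E(\mu)$ and $G(K)\le G(0)$. Differentiation in $K$ verifies the identity
$$jr\,[G(K)-G(0)]=(K-j\mu-A)\big(A+(j-1)K\big)\omega(K)+A(j\mu+A).$$
Hence $K\le j\mu+A$ during the excursion. Since $K$ is nonincreasing while $x\le\eta$, both bounds hold forever once such an excursion has started.

Two cases remain. Suppose first that $x>\eta$ at all times. Then $s$ has no zeros, and $H$ bounds $x$ and $K$. Thus $\int\Psi([x]_R)\,dt<\infty$, and $x\to\eta$ because $x$ is Lipschitz.

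Suppose instead that $x\le\eta$ eventually. Then $K$ decreases to a limit. If this limit exceeded $\mu$, then $x$ would reach zero and stay there, and $K$ would keep falling at a rate bounded away from zero. So the limit is at most $\mu$.

The growth estimates follow from $\omega(K)=(1+(j-1)K/A)^{(2-j)/(j-1)}$ for $j>1$, and $\omega(K)=e^{K/A}$ for $j=1$. $\square$

***Remark:*** For $k=0$, the first term of (6) rules out subquadratic error. Hence, for laws of finite range with amplitude $j\mu+O(1)$ and $j>1$, the best error exponent is exactly $\max\{2,\ j/(j-1)\}$.

## IV. TUNING AND IMPLEMENTATION ISSUES

### A. On the Choice of $J$ without Linear Feedback

**Corollary IV.1:** Let $k=0$.

(a) For $J(\mu)=j\mu$ with $j>0$, the least error is $e(j)\mu^2/(2r)$, where
$$e(j)=\begin{cases}1+\dfrac1{j(2+j)},&0<j\le\sqrt2-1,\\[2mm] 4-(1+j)^2,&\sqrt2-1\le j\le\sqrt3-1,\\[1mm] 1,&j\ge\sqrt3-1.\end{cases}$$
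It is attained by $\dot K\in r\operatorname{Sgn}\big(\sqrt{2r|s|/e(j)}-K\big)$.

(b) If the amplitude $j\mu$, $j\ge0$, is required only up to a known bound $\bar\mu$, the least error at $\bar\mu$ is $\max\{1,\ 4-(1+j)^2\}\,\bar\mu^2/(2r)$.

(c) For every finite-valued unbounded $J$,
$$\Big|\,rP_J(\mu)-\sup_{M\ge0}M\big(\mu-J(M)\big)\Big|\le\mu^2.$$

*Proof:* For $j\ge1$ there are no pairs in (6), and (a) and (b) are immediate. For $j<1$, put $\lambda=(1+j)^2$. Multiplied by $2r$, the term of a pair is
$$(\mu-a)^2+(a+M)^2-\lambda M^2.$$

(a) The maximum of the last two summands over $M\ge a$ has the form $ca^2$. If $\lambda\le2$, it occurs at $M=a/(\lambda-1)$, and $c=\lambda/(\lambda-1)$. Otherwise it occurs at $M=a$, and $c=4-\lambda$. Both maximizers satisfy $jM<a$. By convexity, the maximum of $(\mu-a)^2+ca^2$ on $[0,\mu]$ is $\max(1,c)\mu^2$.

(b) Now $\mu=\bar\mu$ and $jM<a\le M\le\bar\mu$. By convexity in $a$, it suffices to check the endpoints. The endpoint $a=jM$ gives at most $\bar\mu^2$. The endpoint $a=M$ gives $(\bar\mu-M)^2+(4-\lambda)M^2$, whose maximum is $\max(1,4-\lambda)\bar\mu^2$.

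(c) Multiplied by $r$, the term of a pair equals
$$M\big(a-J(M)\big)+\tfrac12\big[(\mu-a)^2+a^2-J(M)^2\big].$$
The bracket lies in $[0,\mu^2]$, and $rB(\mu-J(0))\le\mu^2/2$. This gives the upper estimate. For the lower estimate, take $a=\mu$ when $M\ge\mu>J(M)$. All other values of $M$ have $M(\mu-J(M))\le\mu^2$. $\square$

The constants in (a) and (b) differ exactly when $j<\sqrt2-1$, and then by $(\lambda-2)^2/(\lambda-1)$. By (c), an amplitude $c\mu^\alpha$ with $0<\alpha<1$ costs an error of order $\mu^{1+1/\alpha}$. An amplitude $c\ln(1+\mu)$ costs an error $e^{(1+o(1))\mu/c}$.

### B. On the Least Amplitude at the Best Accuracy

Any law whose chattering dies out after the uncertainty vanishes has $J(0)=0$. By (6), its error is at least $B(\mu)$.

**Corollary IV.2:** Let $k\ge0$. Some law guarantees $(B,J)$ if and only if $J\ge J_*$, where
$$B\big(J_*(\mu)+\mu\big)=B(2\mu)-B(\mu). \tag{18}$$
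Law (8) with $Q=B^{-1}$ guarantees $(B,J_*)$. For $k=0$ we have $J_*(\mu)=(\sqrt3-1)\mu$. For $k>0$,
$$J_*(\mu)=\frac rk\ln\frac{k\mu}{2r}+o(1)\qquad(\mu\to\infty).$$

*Proof:* Superadditivity and monotonicity of $B$ give $0\le J_*(\mu)\le\mu$. Differentiating (18) gives
$$B'(J_*+\mu)(J_*'+1)=2B'(2\mu)-B'(\mu)\ge B'(J_*+\mu),$$
so $J_*$ is nondecreasing.

For $a\le M$, convexity gives $B(a+M)-B(a)\le B(2M)-B(M)$. Each pair in (6) with $J=J_*$ therefore contributes at most $B(\mu-a)+B(a)\le B(\mu)$. Thus $P_{J_*}=B$, and Theorem III.2 applies. Conversely, if $J(\mu)<J_*(\mu)$, the pair $a=M=\mu$ gives $P_J(\mu)>B(\mu)$.

The case $k=0$ of (18) is explicit. For $k>0$, substituting (4) gives
$$J_*=\frac rk\ln\frac{(r+k\mu)(r+k\mu+kJ_*)}{r(r+2k\mu)}.$$
Since $J_*\le\mu$, this shows that $J_*=O(\ln\mu)$. Substituting that estimate back gives the expansion. $\square$

### C. On the Offset under Constant Uncertainties

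A small amplitude is incompatible with regulation to a fixed layer. Suppose that a law achieves $\limsup|s|\le\eta$ for every eventually constant uncertainty. If $J(\mu)<\mu$, then (7) with $a=M=\mu$ gives $\eta\ge(\mu-J(\mu))B'(\mu)$. In all cases, for $\mu>0$,
$$J(\mu)\ge\mu-k\eta-r\eta/\mu. \tag{19}$$
Every law with amplitude $J_*$ must therefore give up such regulation. In fact, (7) and (18) show that its error under eventually constant uncertainties can come arbitrarily close to $B(\mu)$.

### D. On the Continuity of the Adaptation Rate

One aim of [6] is a continuous $\dot K$. This can be kept at an arbitrarily small cost. For $\theta>0$, replace (8) by
$$\dot K=r\big[\,1+(Q(|s|)-v)/\theta\,\big]_1,$$
where $[\cdot]_1$ again denotes clipping to $[-1,1]$. This law guarantees $(P_J,\ J+4\theta)$.

To see this, note that $\dot K=r$ for $v\le Q(|s|)$ and $\dot K=-r$ for $v\ge Q(|s|)+2\theta$. The error estimate in Theorem III.2 is unchanged, and $K$ is again bounded. Step 3 now starts from $v(t_0)=a+2\theta$. If $\mu<J(0)$, this adds $2\theta$ to the amplitude. Otherwise it increases the right side of (15), up to $o(1)$, by at most
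$$B(2\mu+2\theta)-B(2\mu)\le4\big[B(\mu+\theta)-B(\mu)\big]\le B(J(\mu)+\mu+4\theta)-B(J(\mu)+\mu).$$
Here we used $B'(2z)\le2B'(z)$ and convexity.

## V. EXAMPLES

The following values are evaluations of the formulas above.

### A. Pure Relay Control

For $k=0$ and amplitude $j\mu$, the least errors in units of $\mu^2/(2r)$ are:

| $j$ | $0.01$ | $0.1$ | $0.25$ | $\sqrt2-1$ | $\sqrt3-1$ |
|---|---|---|---|---|---|
| Bound unknown | 50.75 | 5.76 | 2.78 | 2 | 1 |
| Bound known | 2.98 | 2.79 | 2.44 | 2 | 1 |

### B. Relay with Linear Feedback

Take $k=2$, $r=1$ and $\phi=0.01$, the parameters of the first regulation example in [6]. The last column uses Proposition VI.1 below.

| $\mu$ | Error $B(\mu)$ | Least amplitude $J_*(\mu)$ | Amplitude of (3) |
|---|---|---|---|
| 1 | 0.225 | 0.416 | at least 0.987 |
| 10 | 4.239 | 1.244 | at least 9.991 |

## VI. COMPARISON

**Proposition VI.1:** If (3) guarantees $(E,J)$, then $E\ge B$ and (19) holds. For $k=0$ and $\mu>0$, its best guarantees satisfy
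$$\frac{\mu^2}{2r}\le E(\mu)\le\frac{\mu^2}{2r}+2\phi,\qquad2\mu-\frac{r\eta}\mu\le J(\mu)\le2\mu.$$

*Proof:* If $d=0$ and $s$ reaches zero, it stays there and $K$ falls to zero. So (3) has zero amplitude at level $0$, and Theorem III.1 gives $E\ge B$.

From any state, the uncertainty $d=\mu$ leads to a time with $0\le s\le\eta+\varepsilon$ and $v\ge\mu-\varepsilon$. Otherwise $\dot s\ge\varepsilon$ on this strip, so eventually $s\ge\eta+\varepsilon$. Then $K\to\infty$ and $\dot s\to-\infty$, a contradiction. Reversing to $d=-\mu$ at that time brings $s$ to zero within $(\eta+\varepsilon)/\mu$. Repeating this indefinitely and letting $\varepsilon\to0$ proves (19).

For $k=0$, the proof of Theorem III.4 applies with $\omega=1$ and without clipping. The bound $H\le\mu^2/(2r)$ gives both upper estimates, since $\int_\eta^x\Psi\ge x-2\phi$.

Finally, start at $(s,K)=(0,0)$ with $d=\mu$. The state reaches $(\eta,0)$. The function $H$ is then conserved, so the state returns to $s=\eta$ with $K=2\mu$. Apply $d=-\mu$ until $s=0$, and then $d=0$ until $K=0$. Repeating this cycle gives $J(\mu)\ge2\mu-r\eta/\mu$. $\square$

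With the same $k$ and $r$ as (3), the law of Corollary IV.2 thus has no larger worst-case error. Its amplitude is logarithmic instead of linear when $k>0$, and $(\sqrt3-1)\mu$ instead of about $2\mu$ when $k=0$.

Theorem III.3 shows that this improvement requires measuring large errors. For $k=0$ and finite range, any factor below $2$ destroys quadratic accuracy. For $k>0$ and range $R$, part (d) shows that the error $B(\mu)+O(1)$ and the amplitude $\mu+A$ together require $A\ge r/k-kR$. Up to the term $kR$, this is the margin $1/(k\rho)$ in the gain bound of [6, Theorem III.2].

The static gains of [8] have zero amplitude and finite error at $k=0$. By (16), no rate-limited gain retains both properties for all bounded uncertainties. Compared with the impossibility of predefined accuracy under sampling [10], Theorems III.1 and III.2 concern a different constraint and give the entire set of achievable finite error bounds.

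All lower bounds here concern the structure (1) and allow the uncertainty to jump. They do not cover controllers with an additional signed integrator, such as super-twisting, or uncertainties with a known rate bound.

## VII. CONCLUSIONS

For the scalar loop (1) with a rate-limited gain and bounded measurable uncertainty, a finite error bound $E$ and a chattering amplitude $J$ can be guaranteed together exactly when $E\ge P_J$. A static schedule followed by a rate limiter attains this limit without knowing the uncertainty bound. Memory, clocks and the equivalent control cannot improve on it. The amplitude of the law in [6] can be reduced substantially at no cost in worst-case error, provided that large errors are measured and an offset under constant uncertainties is accepted.
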